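# How high must the height model be? Minimum feedback vertex sets of random digraphs with large arc density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deleting a feedback vertex set (FVS) makes a digraph acyclic. Zhou's spin glass model encodes this condition by vertex heights bounded by a parameter $D$, so it also forbids directed paths with more than $D$ vertices. We ask what this cutoff costs, and how large it must be to cost nothing. We treat Erdős–Rényi digraphs with $N$ vertices and arc density $\alpha_0(\epsilon)\le\alpha\le N^{1-\epsilon}$. For each $D$ we prove that, with high probability, the ground state lies within $1+N\alpha^{-2+\epsilon}$ vertices of its first-moment threshold. For fixed large $\alpha$ the minimum FVS therefore has relative size $1-(L+\sqrt{L^2+1})/\alpha+O(\alpha^{-2+\epsilon})$, where $L=\ln(e\alpha)$. A cutoff $D\le\alpha^{1-\epsilon}$ raises this by an explicit amount of order $\ln\alpha/(\alpha D)$. For $N^{2/5+\epsilon}\le\alpha\le N^{1-\epsilon}$ the model becomes exact at $D\sim2\kappa\,(N/\alpha)^{2/3}\ln\alpha$, where $\kappa\approx1.05$ is an Airy integral.

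## 1. Introduction

Directed cycles are global objects, while the cavity method and message-passing algorithms need local constraints. Zhou [1] made the directed FVS problem local by giving each retained vertex a height in $\{1,\dots,D\}$ and requiring heights to increase along arcs. The time and memory of belief propagation grow linearly with $D$, so the choice of $D$ matters.

Evidence on this choice has come from mean field computations. The replica-symmetric (RS) prediction in [1] was fitted by $\rho_0^\infty+a/D^\gamma$ with $\gamma\approx0.08$, which suggests very slow convergence. Related models for feedback arcs appear in [2, 3], and [3] also extrapolates in $D$ numerically. Guggiola and Semerjian [4] studied a similar cutoff for contagion on undirected graphs by the cavity method. For undirected random graphs, Janson and Thomason [5] proved that fragmenting into large bounded components costs essentially the same as fragmenting into sublinear ones. We know of no earlier rigorous determination of the cost of the directed cutoff.

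Even without a cutoff, the size of the largest acyclic vertex set was known only to leading order. Spencer and Subramanian [6] showed that it is asymptotic to $2N\ln\alpha/\alpha$. The improved bounds of Dutta and Subramanian [7] leave a gap of order $N/\alpha$.

In this paper we reduce that gap to $O(1+N\alpha^{-2+\epsilon})$, for each $D$ and for large $\alpha\le N^{1-\epsilon}$. We then show that, for fixed large $\alpha$, the cutoff error decays as $1/D$ throughout $D\le\alpha^{1-\epsilon}$. For $\alpha\ge N^{2/5+\epsilon}$ we find the height at which the error vanishes.

Our existence proof combines the second moment with concentration, following Frieze's treatment of independent sets [8]. These are the case $D=1$, for which sharper results are known at high density [9]. Counting only solutions that lie in small clusters is an idea from random constraint satisfaction [10]. The additional difficulty here is that deleting a few vertices can change very many heights. We avoid it by reading the approximate position of a vertex from its degrees. We also use the layer decomposition with which McKay [11] studied dense acyclic digraphs, and the work of [12, 13] on the probability of acyclicity.

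Section 2 states the results. Section 3 proves that the first moment is sharp, and Section 4 evaluates it. Section 5 explains the small exponent seen in [1], and Section 6 concludes. The appendix proves one technical lemma.

## 2. The height model on random digraphs

Let $G$ have $N$ vertices, and put $p=\alpha/N$. Independently, each pair $\{i,j\}$ carries the arc $[i,j]$ with probability $p$, the arc $[j,i]$ with probability $p$, and otherwise no arc. This is the model of [6, 7], and the independent-pair version of the Erdős–Rényi ensemble of [1]. If $[i,j]$ is an arc, $i$ is a *parent* of $j$ and $j$ is a *child* of $i$.

An acyclic digraph splits into *layers*. The first consists of the vertices without parents, the second of those without parents once the first is deleted, and so on. The number of layers is the *depth*. It equals the largest number of vertices on a directed path.

For $D\in\{1,2,\dots,\infty\}$, call a vertex set $S$ *$D$-legal* if $G[S]$ is acyclic with depth at most $D$. These are exactly the occupied sets of the height model. Let $A_D$ be the largest size of a $D$-legal set, and put $\rho_D=1-A_D/N$. Then $\rho_\infty$ is the relative size of a minimum FVS.

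Let $P_n(D)$ be the probability that a given $n$-set is $D$-legal, and define
$$E_n(D)=\binom Nn P_n(D),\qquad n_D=\max\{n:E_n(D)\ge1\},\qquad L=\ln(e\alpha).$$

Throughout Sections 2–4, $\epsilon\in(0,1/4)$ is fixed and
$$\alpha_0\le\alpha=\alpha(N)\le N^{1-\epsilon},\tag{1}$$
where $\alpha_0=\alpha_0(\epsilon)$ is sufficiently large. Limits refer to $N\to\infty$, and "w.h.p." means with probability tending to one.

**Theorem 1.** *Assume (1). For every sequence $D=D(N)$, finite or infinite, w.h.p.*
$$|A_D-n_D|\le1+N\alpha^{-2+\epsilon}.$$

Let $-\omega=-2.338\ldots$ be the first zero of the Airy function $\mathrm{Ai}$.

**Theorem 2.** *Assume (1). Then w.h.p.*
$$A_\infty=\frac N\alpha\Bigl(L+\sqrt{L^2+1}\Bigr)-\bigl(2^{2/3}\omega+o(1)\bigr)\Bigl(\frac N\alpha\Bigr)^{1/3}+O(N\alpha^{-2+\epsilon}).$$

The cost of the cutoff is described by
$$g(b)=b+2\ln\frac b{1-e^{-b}},\qquad\text{for which } g(0)=0\text{ and }1\le g'\le2 .$$

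**Theorem 3.** *Let $\alpha\ge\alpha_0$ and $D\le\alpha^{1-\epsilon}$ be fixed, and let $b$ solve $Db+g(b)=2L$. Then w.h.p.*
$$\rho_D-\rho_\infty=\frac{g(b)+O(1/D)}{\alpha},\qquad\text{and}\qquad \frac{2L}{D+1}\le g(b)\le\frac{4L}{D+2}.$$
*The implied constant is absolute.*

The lower bound on $g(b)$ is asymptotically attained for $D\ll\ln\alpha$, and the upper bound for $D\gg\ln\alpha$. Finally, put
$$\kappa=\frac{\int_0^\infty x^{-1}\mathrm{Ai}(2^{1/3}x-\omega)^2\,dx}{\int_0^\infty \mathrm{Ai}(2^{1/3}x-\omega)^2\,dx}\approx1.05 .$$

**Theorem 4.** *Let $N^{2/5+\epsilon}\le\alpha\le N^{1-\epsilon}$. W.h.p. every minimum FVS leaves an acyclic digraph of depth*
$$(2\kappa+o(1))\,(N/\alpha)^{2/3}\ln\alpha .$$
*In particular, the least $D$ with $\rho_D=\rho_\infty$ has these asymptotics.*

## 3. Sharpness of the first moment

We prove Theorem 1, omitting $D$ from the notation where possible. Choose constants $\delta$, $\eta$ and $1/\alpha_0$ in this order, each sufficiently small in terms of $\epsilon$ and the preceding ones. Put
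$$q=\frac{1-2p}{1-p}=e^{-r},\qquad\text{so that}\qquad p\le1-q\le r=p+O(p^2).$$
For a set size $n$ we always write $\lambda=rn$.

If $S$ is acyclic and $v\in S$, let $x^-(v)$, $y(v)$ and $x^+(v)$ be the fractions of $S$ lying below, in and above the layer of $v$.

### 3.1. Rough estimates

Split an $n$-set into $\min(D,n)$ nearly equal ordered parts, and forbid all backward arcs and all arcs inside parts. This gives
$$P_n\ge\exp\bigl[-\tfrac12\lambda n(1+1/D)\bigr].\tag{2}$$

**Lemma 1.** *Let $|S|=n\ge1/\eta$, and let $J\subseteq S$ have size $j\ge1$. Condition on all pairs with no end in $J$. The probability that $S$ is acyclic and the mean of $y$ over $J$ is at least $y_0$ is at most*
$$(3/\eta)^n\exp\Bigl[-pjn\Bigl(1-\frac j{2n}+\frac{y_0}2-2\eta\Bigr)\Bigr].$$

*Proof.* Starting from the layers, merge consecutive blocks as long as their union has at most $\eta n$ vertices. At most $3/\eta$ blocks remain, so there are at most $(3/\eta)^n$ possible outcomes. A block with more than $\eta n$ vertices is a single layer; call it thick.

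Backward arcs between blocks are forbidden, as are arcs inside thick blocks. There are $j(n-j)+\binom j2$ pairs meeting $J$. All but at most $j\eta n$ of them have a forbidden direction, and at least $\frac12\sum_{v\in J}(y(v)-\eta)n$ have two. Hence at least $jn(1-j/2n+y_0/2-2\eta)$ arcs meeting $J$ are forbidden. Any $f$ given arcs are all absent with probability at most $e^{-pf}$. A union bound finishes the proof. ∎

For $J=S$, the mean of $y$ is the sum of the squared layer fractions, which is at least $1/D$ for a legal set. Combine Lemma 1 and (2) with $(N/n)^n\le\binom Nn\le(eN/n)^n$. For $|n-n_D|\le\eta n_D$ we obtain
$$\lambda(1+1/D)=(2+O(\eta))L,\qquad L/2\le\lambda\le3L,\qquad P_n=e^{-(1+O(\eta))Ln}.\tag{3}$$

Finner's inequality [14] states that if each of a family of independent variables influences at most $k$ of the events $B_i$, then $\Pr(\bigcap B_i)\le\prod\Pr(B_i)^{1/k}$. Applied to the $n$-subsets of an $(n+1)$-set, it gives $P_{n+1}\le P_n^{(n+1)/(n-1)}$. Adding an isolated vertex gives $P_{n+1}\ge(1-2p)^nP_n$. So, in the range of (3),
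$$e^{-7L}\le E_{n+1}/E_n\le e^{-L/2}.\tag{4}$$

Put $\Delta=N\alpha^{-2+\epsilon}$, and note that $L\max(\Delta,1)\to\infty$. By (4), $E_{n_D+2+\lfloor\Delta\rfloor}\to0$. This proves the upper bound in Theorem 1.

### 3.2. Good sets

For the lower bound set
$$n=n_D-1-\lfloor\Delta/2\rfloor,\qquad\Delta_1=N\alpha^{-2+\epsilon/2}.$$
By (4),
$$E_n\ge\exp\bigl[\tfrac14L\max(\Delta,2)\bigr].\tag{5}$$

Let $S$ be a legal $n$-set. For $u\in S$, let $d^-(u)$ and $d^+(u)$ be its numbers of parents and children in $S$, divided by $\lambda$. These estimate $x^-(u)$ and $x^+(u)$.

A vertex of $S$ is *bad* if it has more than $\delta\lambda$ parents $u\in S$ with $d^+(u)<x^+(u)-\delta$, or more than $\delta\lambda$ children $u\in S$ with $d^-(u)<x^-(u)-\delta$.

A vertex $v\notin S$ is a *candidate* for $S$ if there are $s^+,s^-\in[0,1]$ with $s^++s^-\ge1+1/D-\delta$ such that all but at most $3\delta\lambda$ of its neighbours $u\in S$ satisfy
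$$d^+(u)\ge s^+-2\delta\ \text{ if $u$ is a parent of $v$},\qquad d^-(u)\ge s^--2\delta\ \text{ if $u$ is a child of $v$}.\tag{6}$$

Call the legal set $S$ *good* if:

1. $y(v)\ge1/D-\delta$ for every $v\in S$;
2. every set $X$ of at most $3\eta n$ vertices of $G$ spans at most $\delta\lambda|X|/12$ arcs;
3. $S$ has at most $\Delta_1$ bad vertices;
4. $S$ has at most $\Delta_1$ candidates.

**Lemma 2.** *A given $n$-set, conditioned to be legal, is good with probability $1-\xi$, where $\xi\le1/2$ for large $N$, and $\xi\to0$ if $\alpha\to\infty$.*

*Proof.* We use two facts about the conditional law.

(a) Any $m$ given arcs of $G$ are all present with probability at most $w^m$, where $w=p/(1-2p)$. Indeed, deleting them is injective and preserves legality.

(b) Given the layers of $S$, the forward arcs are independent with probability $1-q$, conditioned on each vertex above the first layer having a parent in the preceding layer. That event is increasing. By Harris's inequality, decreasing functions therefore have smaller means than for independent arcs. This remains true after fixing all arcs at one vertex.

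*Condition 1.* It is trivial for $D=\infty$. Otherwise the layer fractions, padded with zeros, satisfy $\sum_{h\le D}(y_h-1/D)^2=\sum y_h^2-1/D$. A failure forces $\sum y_h^2\ge1/D+\delta^2$. By Lemma 1 and (2), this has conditional probability at most $e^{-n}$.

*Condition 2.* Put $m=\lceil\delta\lambda k/12\rceil$. By (a), the failure probability is at most
$$\sum_{1\le k\le3\eta n}\binom Nk\binom{k^2}{m}w^m\le\sum_{1\le k\le3\eta n}\Bigl[e^L\,\frac nk\Bigl(\frac{40k}{\delta n}\Bigr)^{\delta\lambda/12}\Bigr]^k\le\sum_{1\le k\le3\eta n}(k/n)^k=o(1).$$
The second inequality uses $\lambda\ge L/2$ and the smallness of $\eta$ in terms of $\delta$.

*Condition 3.* By (a), a vertex $v$ has at least $20\lambda$ neighbours in $S$ with probability at most $e^{-20\lambda}$. Suppose it has fewer, and fix the layers and the arcs at $v$. For independent arcs, distinct vertices have independent in-degrees, and also independent out-degrees. Each event $d^\pm(u)<x^\pm(u)-\delta$ then has probability at most $e^{-\delta^2\lambda/3}$, by Chernoff's bound. By (b), $v$ is bad with probability at most
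$$e^{-20\lambda}+2\cdot2^{20\lambda}e^{-\delta^3\lambda^2/3}\le2\alpha^{-10}.$$
Markov's inequality bounds the failure probability by $1/\alpha$.

*Condition 4.* Fix the layers. By (b), the negative part of $d^\pm(u)-x^\pm(u)$ has mean at most $\lambda^{-1/2}+O(p)$. Conditioning a binomial variable to be positive raises its mean by at most one, so $\sum_u\mathbb E[d^\pm(u)-x^\pm(u)]\le n/\lambda$. Hence, except with probability $O(\delta^{-2}\lambda^{-1/2})+o(1)$,
$$\sum_{u\in S}|d^\pm(u)-x^\pm(u)|\le\delta^2n\quad\text{for both signs}.$$
Fix such a $G[S]$. For $s\in[0,1]$, at least $sn$ vertices have $x^\pm<s$. Consequently at least $(s-4\delta)n$ have $d^\pm<s-2\delta$.

Round $s^+$ and $s^-$ down to multiples of $\delta$, which only weakens (6). For each of the at most $4/\delta^2$ choices, at least $f=(1+1/D-11\delta)n$ possible arcs between $v\notin S$ and $S$ violate (6). Their states are independent of $G[S]$. If $Y$ of them are present, then
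$$\Pr(Y\le3\delta\lambda)\le\delta^{-3\delta\lambda}\,\mathbb E\,\delta^{Y}\le\delta^{-3\delta\lambda}e^{-(1-\delta)pf}.$$
By (3), $v$ is a candidate with probability at most $\alpha^{-2+\epsilon/4}$. So there are more than $\Delta_1$ candidates with probability at most $\alpha^{-\epsilon/4}$. ∎

**Lemma 3.** *If $S$ and $S'$ are good and $j=|S'\setminus S|\le\eta n$, then $j\le4\Delta_1$.*

*Proof.* Put $J=S'\setminus S$, and assume $j\ge1$. Let $U$ consist of the vertices of $S\cap S'$ with more than $\delta\lambda$ neighbours in $J$. Then $|U|\le j$, since otherwise $J$ and $j$ vertices of $U$ would violate condition 2.

Thus $X=J\cup(S\setminus S')\cup U$ has at most $3j$ vertices and spans at most $\delta\lambda j/4$ arcs. At least $j/2$ vertices of $J$ therefore have at most $\delta\lambda$ neighbours in $X$.

Let $v$ be such a vertex, and suppose it is not bad in $S'$. Using the layers of $S'$, put $s^+=1-x^-(v)$ and $s^-=1-x^+(v)$. Then $s^++s^-=1+y(v)\ge1+1/D-\delta$. In $S'$, every parent of $v$ has $x^+\ge s^+$ and every child has $x^-\ge s^-$. For $u\in S\setminus X$, passing from $S'$ to $S$ lowers $d^\pm(u)$ by at most $\delta$.

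It follows that (6) holds in $S$ with at most $3\delta\lambda$ exceptions, so $v$ is a candidate for $S$. Conditions 3 and 4 give $j/2\le2\Delta_1$. ∎

### 3.3. The second moment

Let $Z$ count the good $n$-sets, so $\mathbb EZ=(1-\xi)E_n$. Fix $S$, and divide the sum $P_n^{-1}\sum_{S'}\Pr(S,S'\text{ good})$ according to $j=|S'\setminus S|$.

*The range $j\le\eta n$.* By Lemma 3 the contribution is at most $\sum_{j\le4\Delta_1}\binom Nj^2\le e^{16L\Delta_1}$. This is $o(E_n)$ by (5), since $\Delta_1=\alpha^{-\epsilon/2}\Delta$.

*The range $\eta n<j\le0.9n$.* There are at most $(2e)^ne^{Lj}$ sets $S'$ for each $j$. Apply Lemma 1 to $S'$, with $J=S'\setminus S$ and $y_0=1/D-\delta$. By (3), the resulting bound is at most $(3/\eta)^ne^{-Lj-\lambda j/40}$. The total contribution is at most one.

*The range $j>0.9n$.* Put $t=n-j$ and $\nu=n^2/N$. Given $G[S]$, the set $S'$ is most likely to be legal when $S\cap S'$ spans no arc. Its conditional probability is therefore at most $P_n(1-2p)^{-\binom t2}\le P_ne^{2pt^2}$. The fraction of $n$-sets with overlap $t\ge1$ is at most $(e\nu/t)^t$.

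Let $t_0=\max(10\nu,p^{-1/4})$. The log-convex function $e\nu e^{2pt}/t$ is at most $1/2$ at $t_0$ and at $n/10$, and hence between them. The contribution is at most
$$E_n\bigl(e^{2pt_0^2}+2^{1-t_0}\bigr)\le(1+o(1))E_ne^{\Gamma},\qquad\Gamma=200\lambda^4N\alpha^{-3}.$$

Adding the three ranges and using the Cauchy–Schwarz inequality gives
$$\Pr(A_D\ge n)\ge(1-o(1))(1-\xi)^2e^{-\Gamma}.\tag{7}$$
If $\alpha^{3-\epsilon}\ge N$, the right side tends to one and we are done.

Otherwise, expose $G$ vertex by vertex. Each of these independent coordinates changes $A_D$ by at most one, and $A_D\ge n$ is certified by $n$ coordinates. Talagrand's inequality [15, Theorem 7.7.1] gives
$$\Pr(A_D\le n-\Delta/2)\,\Pr(A_D\ge n)\le e^{-\Delta^2/(16n)}.$$
Here $\Delta^2/(16n)\ge N\alpha^{-3+2\epsilon}/(16\lambda)$, which exceeds $2\Gamma$ and tends to infinity. By (7), w.h.p. $A_D>n-\Delta/2\ge n_D-1-\Delta$. This proves Theorem 1. ∎

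## 4. Evaluation of the first moment

### 4.1. Theory

The *profile* of an acyclic digraph is its sequence of layer sizes $k_1,\dots,k_d$. Put $k_0=\infty$. Counting by layers gives
$$P_n(D)=n!\,(1-p)^{\binom n2}\sum\prod_{h=1}^d\frac{q^{\binom{k_h}2}(1-q^{k_{h-1}})^{k_h}}{k_h!},$$
where the sum runs over profiles with sum $n$ and $d\le D$. Define
$$m(k)=\frac{1-e^{-rk}}r,\qquad T(k,l)=\frac{m(k)^l}{l!}\,e^{-l-rl^2/2},\qquad W_n(D)=\sum\prod_{h=1}^dT(k_{h-1},k_h).$$
The sum in $P_n(D)$ equals $(re^{1+r/2})^nW_n(D)$. For $L/2\le\lambda\le3L$ it follows that
$$\frac1n\ln E_n(D)=L-\frac\lambda2+\frac1n\ln W_n(D)+O(L/\alpha+Lp).\tag{8}$$

We bound such sums by the following observation. Suppose a nonnegative kernel $K$ and a positive function $F$ satisfy $\sum_lK(k,l)F(l)\le F(k)$ at every state from which a step is taken. Then $K(k,l)F(l)/F(k)$ is substochastic. So, for any family of sequences from $k_0$ in which none is an initial part of another,
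$$\sum K(k_0,k_1)\cdots K(k_{\ell-1},k_\ell)\,F(k_\ell)\le F(k_0).\tag{9}$$

The first layers are much larger than the rest and need separate treatment. Given $\vartheta\in[0,1/2]$, the *head* of a profile consists of its layers up to and including the first with $rk_h<2\vartheta$. If there is no such layer, the head is the whole profile.

**Lemma 4.** *Summing over the distinct heads of profiles with sum $n$,*
$$\sum\prod_hT(k_{h-1},k_h)\,e^{\vartheta k_h}\le e^{(1/2+\vartheta)/r}.$$
*In particular, $W_n(\infty)\le e^{1/(2r)}$.*

*Proof.* For $y\in[0,\infty]$ define $u(y)\in[0,1]$ by $y=-\ln(1-u)-u$, and put $V(y)=u(y)^2/2$. For $y<0$ put $V(y)=y$. Since $V'=1-u$ on $[0,\infty)$, the function $V$ is differentiable, increasing and concave. Let $F(k)=\exp[V(rk-\vartheta)/r]$.

Suppose $rk\ge2\vartheta$, and put $u=u(rk-\vartheta)$. Then $u\ge u(\vartheta)\ge\vartheta$. Set $v=1-e^{\vartheta-u}$ and $c=u-v$. Substitution gives
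$$u(c-\vartheta)=v,\qquad r\,m(k)\,e^{\vartheta-u}=c.$$
At $y=c$, the concave function $V(y-\vartheta)-y^2/2$ has value $(v^2-c^2)/2$ and slope $1-u$. Bounding it by its tangent, we obtain
$$\sum_{l\ge0}T(k,l)e^{\vartheta l}F(l)\le e^{[(v^2-c^2)/2-(1-u)c]/r}\sum_{l\ge0}\frac{(c/r)^l}{l!}=e^{u^2/(2r)}=F(k).$$
Now apply (9), using $F(\infty)=e^{1/(2r)}$ and $F\ge e^{-\vartheta/r}$. ∎

Put $\sigma=r^{1/3}$ and $\theta_0=2^{-1/3}\omega$. We quote the following facts about the entire function $\phi(z)=\sum_nq^{\binom n2}(-z)^n/n!$, which has order zero; see [12] and [13, Sections 1 and 4].

- The generating function of acyclic digraphs is $\sum_{n\ge0}(re^{1+r/2}z)^nW_n(\infty)=1/\phi(z)$.
- All zeros of $\phi$ are real and positive.
- As $r\to0$, the smallest zero is $z_1=(er)^{-1}(1+\theta_0\sigma^2+O(r))$.

**Lemma 5.** *For small $r$ and $n\ge1/r$,*
$$\ln W_n(\infty)\ge\frac1{2r}-\theta_0\sigma^2n-O(rn+\ln n).$$

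*Proof.* By Hadamard's factorization, $(1-z/z_1)/\phi(z)$ has nonnegative coefficients. Hence $W_{n+1}\ge W_n\,e^{-\theta_0\sigma^2-O(r)}$.

It remains to treat $n=\lfloor1/r\rfloor$. Consider the digraph in which all $n(n-1)$ arcs are independent with probability $1-q\le1/n$. By the same layer count, it is acyclic with probability $n!\,q^{\binom n2}(re^{1+r/2})^nW_n$. By Harris's inequality this probability is at least $\prod_{k=2}^n(1-n^{-k})^{n^k/k}\ge n^{-2}$. Stirling's formula gives $\ln W_n\ge1/(2r)-O(\ln n)$. ∎

To control the depth we give each layer an extra weight. For real $\tau$, let $\mathcal E(\tau)$ be the lowest Dirichlet eigenvalue of
$$-\frac12\frac{d^2}{dx^2}+x-\frac\tau x\qquad\text{on }(0,\infty).$$
For $\tau=0$ the eigenfunction is $\mathrm{Ai}(2^{1/3}x-\omega)$, which also governs the Ferrari–Spohn diffusion [16]. By Hardy's inequality, $1/x$ is form-bounded with relative bound zero. Analytic perturbation theory [17, Chapter VII] therefore gives
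$$\mathcal E(\tau)=\theta_0-\kappa\tau+O(\tau^2).\tag{10}$$

**Lemma 6.** *Let $\theta<\mathcal E(\tau)$. There is a constant $C=C(\theta,\tau)$ such that, for small $r$ and every $n$, the sum over all profiles with sum $n$ satisfies*
$$\sum e^{\tau\sigma d}\prod_{h=1}^dT(k_{h-1},k_h)\le\exp\Bigl[\frac1{2r}-\theta\sigma^2n+\frac C\sigma\Bigr].$$

The proof is in the appendix. Since $\sigma^2n=\lambda/\sigma$, the term $C/\sigma$ is negligible when $\lambda\to\infty$.

### 4.2. Application to the minimum FVS

*Proof of Theorem 2.* Take $n=n_\infty$ and $\lambda_\infty=rn$, and write $\ln W_n(\infty)=1/(2r)-\theta\sigma^2n$. Lemmas 4 and 5 give $0\le\theta\le\theta_0+o(1)$. If $\alpha\to\infty$, Lemma 6 with $\tau=0$ gives $\theta\to\theta_0$.

By (4), $0\le\ln E_n\le7L$. So (8) becomes
$$\lambda_\infty-1/\lambda_\infty=2L-2\theta\sigma^2+O(L/\alpha+Lp).\tag{11}$$
Solving,
$$\lambda_\infty=L+\sqrt{L^2+1}-2\theta\sigma^2\bigl(1+O(L^{-2})\bigr)+O(L/\alpha+Lp).$$
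Divide by $r=p+O(p^2)$, note that $L=o(1/\sigma)$, and apply Theorem 1. For $\alpha\ge N^{1/5}$ we have $\theta\to\theta_0$, as required. For smaller $\alpha$, the whole term of order $(N/\alpha)^{1/3}$ is absorbed in the error. ∎

### 4.3. Application to a fixed maximal height

**Lemma 7.** *Let $D$ be fixed, let $r\to0$ with $\lambda\ge2$ bounded, and put $\beta=\lambda/D$. Then*
$$\Bigl|\,r\ln W_n(D)-\frac12+\frac\lambda2g(\beta)\Bigr|\le7\beta+o(1).$$

*Proof.* There are at most $(n+1)^D$ profiles. Put $y_h=rk_h$ and $\mu(y)=1-e^{-y}$. By Stirling's formula, $r\ln W_n(D)$ is, up to $o(1)$, the maximum of $\sum_h\varphi(y_{h-1},y_h)$, where
$$\varphi(y,y')=y'\ln\frac{\mu(y)}{y'}-\frac{y'^2}2,\qquad\varphi(y,y)=-\frac y2g(y).$$

*Upper bound.* Consider at most $D$ layers with total $\lambda'=D\beta'>0$, preceded by a layer $y_0$. The log-sum inequality, the concavity of $\mu$, and $\sum y_h^2\ge\lambda'\beta'$ give
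$$\sum\varphi\le\lambda'\ln\frac{\mu(y_0)+D\mu(\beta')}{\lambda'}-\frac{\lambda'\beta'}2\le-\frac{\lambda'}2g(\beta')+\mu(y_0)(1+\beta').\tag{12}$$
If $\beta\ge1/4$, it suffices to apply (12) to the whole profile, with $y_0=\infty$.

If $\beta<1/4$, take $\vartheta=2\beta$. By Lemma 4, a head with $\sum y_h=M$ contributes at most $\frac12+2\beta-2\beta M$ to $r\ln\prod T$. Any remaining layers follow a layer smaller than $4\beta$. By (12) they contribute at most
$$-\frac{\lambda-M}2\,g\Bigl(\frac{\lambda-M}D\Bigr)+5\beta .$$
The function $t\mapsto\frac t2g(t/D)$ has slope at most $2\beta$ on $[0,\lambda]$. So the total is at most $\frac12-\frac\lambda2g(\beta)+7\beta$.

*Lower bound.* We give real layer sizes; rounding them costs $o(1)$. If $\beta\ge1/4$, use $D$ equal layers, which contribute at least $-\frac\lambda2g(\beta)$.

Otherwise let $u_0=1$, $u_h=1-e^{-u_{h-1}}$ and $y_h=u_{h-1}-u_h$. Then $y_1=1/e$, the $y_h$ decrease to zero, and $y_h\ge u_{h-1}^2/3$. Also $\mu(y_{h-1})/y_h=e^{u_{h-1}}$, so
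$$\varphi(y_{h-1},y_h)=\tfrac12(u_{h-1}^2-u_h^2).$$
Keep the $\ell$ layers with $y_h\ge\beta$. Their total lies in $[\ell\beta,1]$, so $\ell<D$. They contribute $\frac12(1-u_\ell^2)\ge\frac12-\frac32\beta$.

Complete the profile with $D-\ell$ equal layers. These have size at most $\beta\le y_\ell$, and together contribute at least $-\frac\lambda2g(\beta)$. ∎

*Proof of Theorem 3.* Put $\lambda_D=rn_D$. We have $L/\alpha\le1/D$. For large $N$, (4), (8) and Lemma 7 give
$$\lambda_D-1/\lambda_D+g(\lambda_D/D)=2L+O(1/D).$$
Thus $\lambda_D=Db+O(1)$, and so $g(\lambda_D/D)=g(b)+O(1/D)$. The stated bounds on $g(b)$ follow from $b\le g(b)\le2b$. Subtracting the last display from (11) yields
$$(\lambda_\infty-\lambda_D)\bigl(1+O(L^{-2})\bigr)=g(b)+O(1/D).$$
Since $g(b)=O(L/D)$, we get $\lambda_\infty-\lambda_D=g(b)+O(1/D)$. By Theorem 1 with $\epsilon/2$ in place of $\epsilon$, w.h.p. $\alpha(\rho_D-\rho_\infty)$ differs from this by $O(\alpha^{-1+\epsilon/2})=O(1/D)$. ∎

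### 4.4. The height at which the model becomes exact

*Proof of Theorem 4.* Fix $\zeta>0$. By (10), we can choose $\tau>0$ and $\theta<\mathcal E(\tau)$ with $\theta+\tau(\kappa+\zeta)>\theta_0$. We can also choose $\tau<0$ and $\theta<\mathcal E(\tau)$ with $\theta+\tau(\kappa-\zeta)>\theta_0$.

Apply Lemma 6 with these two choices and divide by the bound of Lemma 5. For some $c>0$ and all $n$ with $L/2\le\lambda\le3L$,
$$\Pr\bigl(|\text{depth}-\kappa\sigma n|>\zeta\sigma n\ \big|\ \text{a given $n$-set is acyclic}\bigr)\le e^{-cL/\sigma}.$$

The assumption $\alpha\ge N^{2/5+\epsilon}$ gives $\Delta=o(1/\sigma)$. By Theorem 1, w.h.p. $A_\infty$ is one of the sizes with $|n-n_\infty|\le1+\Delta$. For each of these, (4) gives $E_n\le e^{7L(\Delta+2)}$. The expected number of acyclic sets having such a size and an exceptional depth is therefore at most
$$(2\Delta+3)\exp\bigl[7L(\Delta+2)-cL/\sigma\bigr]\to0 .$$
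Finally, $\sigma n=(2+o(1))p^{-2/3}\ln\alpha$ for all these sizes, and $\zeta$ was arbitrary. ∎

## 5. Comparison with mean field predictions

The exponent $\gamma\approx0.08$ in [1, Appendix B] was fitted to the RS prediction for random digraphs in which every in-degree and out-degree equals $\alpha=20$. The limit of that prediction was believed there to be positive. The RS equations for this ensemble can be solved exactly, for every integer $\alpha\ge2$, and the limit is zero.

Let $x$ be the inverse temperature and $Q_h$ the cumulative parent-to-child message. The equations of [1] read
$$Q_h-Q_{h-1}=e^xQ_0\,Q_{h-1}^\alpha Q_{D-h}^{\alpha-1}\quad(1\le h\le D),\qquad Q_D=1.$$
With $Y_h=Q_{h-1}Q_{D-h}$ they become $Q_hQ_{D-h}=Y_h+e^xQ_0Y_h^\alpha$. Since $Y_h=Y_{D+1-h}$, we get $Q_hQ_{D-h}=Q_{h-1}Q_{D+1-h}$. This product is therefore independent of $h$, and hence so is $Y_h$. It follows that, for some $R>1$,
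$$Q_h=R^{h-D},\qquad e^x=(R-1)R^{\alpha(D+1)-1}.$$

The vertex marginal [1, Eq. (6)] gives $1/\rho=1+Dt$, where $t=1-1/R$. The Bethe value of $N^{-1}\ln Z$ is $\alpha D\ln R+(\alpha-1)\ln\rho$. Subtracting $x(1-\rho)$ gives the entropy density
$$s=(\alpha-1)\ln\rho+(1-\rho)\Bigl[\ln\frac{\rho D}{1-\rho}+\alpha\chi(t)\Bigr],\qquad\chi(t)=-\frac{(1-t)\ln(1-t)}t\in(0,1).$$

The prediction $\rho_0<1$ is defined by $s=0$, that is, by
$$\frac{\alpha-\rho_0}{1-\rho_0}\ln\frac1{\rho_0}=\ln D-\ln(1-\rho_0)+\alpha\chi(t).$$
As $D\to\infty$ this forces $\rho_0\to0$, and then $\alpha\ln(1/\rho_0)=\ln D+O(1)$. Hence $t\to0$ and $\chi(t)\to1$, so
$$\rho_0\sim e^{-1}D^{-1/\alpha}.$$

For $\alpha=20$ the exact equation gives $\rho_0\approx0.57$ at $D=100$ and $\rho_0\approx0.25$ at $D=10^7$, matching the data of [1]. The slow drift comes from the term $(1-\rho)\ln D$ in $s$, which counts the many height assignments of a single FVS. The quantity $E_n(D)$ counts each FVS once, as does the more restrictive model of [1, Appendix A].

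## 6. Conclusion

For Erdős–Rényi digraphs satisfying (1), counting each FVS once locates the ground state of the height model to within $1+N\alpha^{-2+\epsilon}$ vertices. At fixed large $\alpha$, a cutoff $D\le\alpha^{1-\epsilon}$ costs a fraction between about $1/(D+1)$ and $2/(D+2)$ of the largest acyclic set. For $N^{2/5+\epsilon}\le\alpha\le N^{1-\epsilon}$, the cost vanishes at $D\sim2\kappa(N/\alpha)^{2/3}\ln\alpha$.

We have not computed $\alpha_0$, so Theorems 1–3 make no claim about the densities $\alpha\le20$ simulated in [1]. At fixed $\alpha$, the cutoff cost falls below the error in Theorem 1 once $D$ is of order $\alpha$. Whether the $1/D$ law continues beyond that point, and whether the exact height is then of order $N^{2/3}$, remain open.

## Appendix. Proof of Lemma 6

Let $\psi_0>0$ be the eigenfunction for $\mathcal E=\mathcal E(\tau)$, so that
$$\tfrac12x\psi_0''=(x^2-\mathcal Ex-\tau)\psi_0,\qquad\psi_0(0)=0.$$
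By the Frobenius method $\psi_0$ is analytic at zero. It and its derivatives decay exponentially at infinity. Its first three derivatives are therefore bounded.

There is $c>0$ such that a Poisson variable $Y$ of integer mean $k\ge1$ satisfies $\mathbb E\sqrt Y\le\sqrt k-c/\sqrt k$. This follows from the strict Jensen inequality and the expansion $\mathbb E\sqrt Y=\sqrt k-(1+o(1))/(8\sqrt k)$. The same bound holds if the mean is smaller than $k$.

For a new small constant $\delta>0$, put $\psi(x)=\psi_0(x)+\delta\sqrt x$ and
$$B(x)=(\mathcal E-\theta)\,x\psi_0(x)+\delta\Bigl[\frac c{\sqrt x}+(x^2-\theta x-\tau)\sqrt x\Bigr].$$
The bracket tends to $+\infty$ at both ends of $(0,\infty)$, and the first term is positive. So we can fix $\delta$ with $\inf B>0$.

Let $k\ge1$ and $x=\sigma k$, and let $Y$ be Poisson with mean $m(k)$. We claim that, for small $\sigma$,
$$\mathbb E\,\psi(\sigma Y)\le\bigl[1+\Phi(k)-\sigma(\theta x+\tau)\bigr]\psi(x),\qquad\Phi(k)=k-m(k)+\tfrac12rk^2.\tag{13}$$
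We use $0\le x-\sigma m(k)\le\sigma^2x^2/2$, $\operatorname{Var}(\sigma Y)=\sigma^2m(k)$ and $\mathbb E\sqrt{\sigma Y}\le\sqrt x-c\sigma/\sqrt x$.

*Large $x$.* Taylor's theorem gives $\mathbb E\psi(\sigma Y)\le\psi(x)+C_1(\sigma x+\sigma^2x^2)$ for a constant $C_1$. Also $\Phi(k)\ge\sigma x^2/2$, so for large $x$ the right side of (13) is at least $\psi(x)+\delta\sigma x^2/4$. Thus (13) holds for $x\ge x_0$, where $x_0$ is a large constant.

*Bounded $x$.* Uniformly for $x\le x_0$,
$$\Phi(k)=\sigma x^2+O(\sigma^3),\qquad\mathbb E\psi_0(\sigma Y)=\psi_0(x)+\tfrac12\sigma x\psi_0''(x)+O(\sigma^{3/2}).$$
The right side of (13) exceeds the left by at least $\sigma B(x)-O(\sigma^{3/2})$, which is positive for small $\sigma$. This proves (13).

Now define
$$K(k,l)=T(k,l)\,e^{\tau\sigma+\theta\sigma^2l},\qquad F(k)=e^{k+rk^2/2-\tau\sigma-\theta\sigma^2k}\,\psi(\sigma k).$$
By (13) and $1+t\le e^t$, for every finite $k\ge1$,
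$$\sum_{l\ge1}K(k,l)F(l)=e^{m(k)}\,\mathbb E\psi(\sigma Y)\le F(k).$$
Moreover $F\ge\delta\sqrt\sigma$. The sum in Lemma 6 equals $e^{-\theta\sigma^2n}\sum\prod K$.

Split each profile after its head, taking $\vartheta=C_2\sigma^2$ with $C_2=|\theta|+|\tau|+1$. Every layer of the head except possibly the last has $k_h\ge2C_2/\sigma$, and so satisfies $\tau\sigma+\theta\sigma^2k_h\le\vartheta k_h$. For the last layer this holds up to an additive $|\tau|$. By Lemma 4, the heads have total $K$-weight at most $\exp[1/(2r)+C_2/\sigma+|\tau|]$.

A head that is not the whole profile ends at some $k<2C_2/\sigma$. Its continuations all have the same sum, so none is an initial part of another. By (9) their total $K$-weight is at most $F(k)/(\delta\sqrt\sigma)=e^{O(1/\sigma)}$. Multiplying the two bounds proves the lemma. ∎
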